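# A Sharp Limit on the Number of Groups That Modularity Can Detect in Large Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

Divide-and-conquer community detection first splits a large network into groups of communities by maximizing modularity. Zhang, Song, Lu and Zhu proved that this step is consistent when the number of groups $G$ is fixed and known, and they left the case of growing $G$ open. In this paper, we determine how fast $G$ may grow. We consider networks with $n$ nodes, average degree $\lambda$, an unknown number of groups of comparable size, and arbitrarily many communities. For the Erdős–Rényi and degree-corrected modularities, we give conditions for weak and strong consistency, with converses that match in the leading constant as $G\to\infty$.

For example, let the groups have equal sizes and let a fraction $\xi$ of the edges fall uniformly between them. Weak consistency then holds up to $G^2\log G=(\xi-1-\log\xi)\,n\lambda$ and fails beyond it, however slowly $\lambda$ diverges. Strong consistency holds up to half of this value, provided $(1-\xi)\lambda$ exceeds $\log n$. On the critical scale, the maximizer joins almost all groups into bundles of one explicit size, and its error jumps from $0$ to $1/2$ at the first threshold.

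## 1. Introduction

In many large networks, communities are themselves organized into loosely connected groups. Zhang et al. (2023) used this structure to reduce the cost of fitting a stochastic block model (SBM): they divide the network by maximizing modularity (Newman and Girvan, 2004), and then look for communities inside each part. Their main theorem says that the modularity maximizer recovers the groups weakly if the average degree $\lambda$ diverges, and exactly if $\lambda/\log n$ diverges. It requires the numbers of groups and communities to be fixed, and the number of groups $G$ to be given. The computational saving, however, grows with $G$, and their simulations go up to $G=1000$. They list a theory for growing $G$ as future work.

The other consistency results that we know for the modularity maximizer also keep the number of blocks fixed. For example, Bickel and Chen (2009) treated the SBM, and Zhao et al. (2012) treated the degree-corrected SBM (DCSBM). Bhamidi et al. (2026) extended weak consistency to nearly optimal partitions in the planted partition model. Kamiński et al. (2022) and Koshelev (2026) studied the value of the maximum in models with planted blocks; see also the survey by McDiarmid and Skerman (2025). A growing number of blocks has been handled for other estimators, including spectral clustering (Rohe et al., 2011), likelihood methods (Choi et al., 2012; Zhang and Zhou, 2016) and a convex relaxation of modularity with a tuning parameter (Chen et al., 2018).

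For modularity itself, some restriction on $G$ is unavoidable. Fortunato and Barthélemy (2007) showed that a single edge can make it profitable to merge two groups once $G$ is of order $\sqrt{n\lambda}$. Good et al. (2010) related this resolution limit to the gap between observed and null edge counts. Lancichinetti and Fortunato (2011) analyzed individual merges and splits and observed both in random benchmarks. These arguments compare particular partitions. They do not tell us when the true groups beat every other partition of a random network.

In this paper, we answer that question. We show that the original consistency theorem extends to $G$ of order $\sqrt{n\lambda/\log n}$, with $G$ unknown and with no restriction on the number of communities. We find the constants at which weak and strong consistency stop, and these differ by a factor of two. We also describe the maximizer after consistency is lost.

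Section 2 introduces the model, and Section 3 defines the estimator and the quantities that govern it. Section 4 states the theorems for the SBM and the DCSBM. Section 5 works out an example, and Section 6 discusses what remains open. The Appendix contains the proofs.

## 2. SBM with Many Grouped Communities

The nodes $1,\dots,n$ are partitioned into groups $V_1,\dots,V_G$ of sizes $n_1,\dots,n_G\ge2$, where $G\ge2$ may depend on $n$. Let $g_i$ be the group of node $i$. The adjacency matrix $A$ is symmetric with zero diagonal, and the entries $A_{ij}\sim\mathrm{Bernoulli}(P_{ij})$, $i<j$, are independent.

Given community labels $c_i\in\{1,\dots,K\}$ that refine the groups, the SBM has $P_{ij}=B_{n,c_ic_j}$ and the DCSBM has $P_{ij}=\theta_i\theta_jB_{n,c_ic_j}$. We allow any $K\le n$, so we state our conditions directly on $P$, with $P_{ii}=0$.

For disjoint node sets, write $A(S,S')=\sum_{i\in S,j\in S'}A_{ij}$, and define $P(S,S')$ in the same way. Put

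$$
\lambda=\frac1n\sum_{i,j}P_{ij},\qquad \rho=\frac\lambda n,\qquad s=\frac nG,\qquad m=\rho s^2=\frac{n\lambda}{G^2}.
$$

Let $\tau_{ij}$ denote the link probability under the null model of the modularity. Until Section 4.3, $\tau_{ij}=\rho$. Throughout, $\kappa>1$ is an arbitrary constant.

**Condition 1.** For $i\ne j$, we have $P_{ij}\ge(1+1/\kappa)\tau_{ij}$ if $g_i=g_j$, and $P_{ij}\le(1-1/\kappa)\tau_{ij}$ if $g_i\ne g_j$.

This is the group condition of Zhang et al. (2023), with a margin that is uniform in $n$. It places a constant share of the edges inside groups, so the natural order of a within-group probability is $\lambda/s$.

**Condition 2.** We have $\lambda\to\infty$ and $s/\kappa\le n_t\le\kappa s$. Within groups $P_{ij}\le\kappa\lambda/s$, and between groups $P_{ij}\le\kappa\rho$. Moreover,

$$P(Y,V_t\setminus Y)\ge\lambda|Y|/\kappa\qquad\text{for all }t\text{ and all }Y\subset V_t\text{ with }|Y|\le n_t/2 .$$

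The last requirement says that no group has a bottleneck. It holds whenever the within-group probabilities are of order $\lambda/s$, whether or not the communities are assortative.

The setting of Zhang et al. (2023) is a special case. There $B_n$ is a multiple of a fixed matrix and the labels are multinomial. With probability tending to one, the labels are such that Conditions 1 and 2 hold for a fixed $\kappa$.

Our negative results need some edges between groups. The positive results do not use the next condition.

**Condition 3.** We have $P_{ij}\ge\rho/\kappa$ if $g_i\ne g_j$.

## 3. Group Division by Modularity

### 3.1 The Estimator

Let $d_i$ be the degree of node $i$ and let $L=\sum_id_i$. The Erdős–Rényi modularity of an assignment $e$ is

$$Q_{ER}(e)=\sum_{i,j}(A_{ij}-L/n^2)\,I(e_i=e_j).$$

Let $\hat g$ be any maximizer over partitions with at most $H$ parts, where $G\le H\le n$. The choice $H=G$ gives the estimator analyzed by Zhang et al. (2023). The choice $H=n$ uses no knowledge of the model.

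Let $\mathrm{err}(e)$ be the fraction of misclassified nodes under the best one-to-one matching of parts to groups. We write w.h.p. for "with probability tending to one". We call $\hat g$ *weakly consistent* if w.h.p. every maximizer has error $o(1)$. We call it *strongly consistent* if w.h.p. the true partition is the only maximizer.

### 3.2 Two Sources of Error

The first source of error is a merger. For $t\ne u$, let

$$\mu_{tu}=P(V_t,V_u),\qquad M_{tu}=\sum_{i\in V_t,\,j\in V_u}\tau_{ij}.$$

Merging $V_t$ and $V_u$ is profitable roughly when $A(V_t,V_u)$, whose mean is $\mu_{tu}$, exceeds $M_{tu}$. The Poisson exponent of this event is

$$J_{tu}=\varphi(M_{tu},\mu_{tu}),\qquad \varphi(y,\mu)=y\log(y/\mu)-y+\mu,$$

with $J_{tu}=\infty$ if $\mu_{tu}=0$. Weak consistency tolerates a few exceptional groups, so we define

$$\nu(\gamma)=\min_{D\subset\{1,\dots,G\}}\Big\{|D|+\sum_{t<u,\ t,u\notin D}e^{-\gamma J_{tu}}\Big\}.$$

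The second source of error is a node with almost no neighbors in its own group. The relevant exponent is the expected within-group degree $a_i=\sum_{j:\,g_j=g_i}P_{ij}$.

## 4. Theoretical Properties

We now show that these quantities decide whether the global maximizer is consistent. Throughout, $\varepsilon\in(0,1)$ is an arbitrary constant.

### 4.1 Group Detection Consistency for the SBM

**Theorem 1 (Weak consistency).** Suppose Conditions 1 and 2 hold.

(a) If $G^2\log G=O(n\lambda)$ and $\nu(1-\varepsilon)=o(G)$, then $\hat g$ is weakly consistent.

(b) If Condition 3 holds and $\nu(1+\varepsilon)\ge\varepsilon G$ for all large $n$, then w.h.p. every maximizer has error at least $\eta$, for a constant $\eta=\eta(\kappa,\varepsilon)>0$.

**Theorem 2 (Strong consistency).** Suppose Conditions 1 and 2 hold.

(a) Let $G^2\log G=O(n\lambda)$ and $\sum_{t<u}e^{-(1-\varepsilon)J_{tu}}\to0$. Then $\hat g$ is strongly consistent in each of the following cases:

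- (i) $\lambda\ge C_0\log n$, where $C_0$ depends only on $\kappa$;
- (ii) $G\to\infty$ and $\sum_ie^{-(1-\varepsilon)a_i}\to0$.

(b) Let Condition 3 hold. If $\sum_{t<u}e^{-(1+\varepsilon)J_{tu}}\to\infty$, or if $H>G$ and $\sum_ie^{-(1+\varepsilon)a_i}\to\infty$, then w.h.p. the true partition is not a maximizer.

We always have $J_{tu}\ge cm$ for a constant $c=c(\kappa)>0$. The requirements on $J_{tu}$ in parts (a) therefore hold whenever $G^2\log G\le c'n\lambda$ with $c'$ small. Under Condition 3, $J_{tu}$ is of exact order $m$, and the hypothesis $G^2\log G=O(n\lambda)$ follows from the other hypotheses. For $G\to\infty$ and $H=n$, parts (a) and (b) then differ only by the factor $1\pm\varepsilon$ in the exponents. For bounded $G$, we do not determine the best constant $C_0$.

For fixed $G$ and $K$, parts (a) contain the main theorem of Zhang et al. (2023). In general, they allow polynomially many groups, any number of communities and an unknown $G$, with no increase in the required degree. When $G\to\infty$, the proofs also show that the within-group half of Condition 1 can be dropped.

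The proof has to overcome two difficulties. First, earlier arguments approximate the modularity uniformly by its population version, with an error of order $n\sqrt\lambda$. Merging all groups in pairs changes the population modularity only by order $n\lambda/G$, so this approach stops near $G=\sqrt\lambda$.

Second, when $\lambda$ grows slowly, the maximizer can profit from moving as many as $ne^{-O(\lambda)}$ poorly attached nodes. Near the threshold, this profit can far exceed everything at stake in mergers, and a comparison with the true partition is uninformative. We instead compare the maximizer with a modification of itself that leaves these nodes misplaced. A count of connected clusters of misplaced nodes shows that they can neither cause nor prevent many mergers.

### 4.2 Group Detection Beyond the Threshold

A *coarsening* is a partition of the nodes whose parts are unions of groups. The groups forming one part make up a *bundle*. For $\alpha>0$, $\xi\in(0,1)$ and integers $k\ge1$, define $y_k>\xi$ and $\Psi(k)$ by

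$$\alpha\,\varphi(y_k,\xi)=\frac2k,\qquad \Psi(k)=\frac{(k-1)(y_k-1)}2 .$$

Since $y_k$ decreases to $\xi<1$, the function $\Psi$ attains its maximum.

**Theorem 3.** Suppose Conditions 1 and 2 hold.

(a) For any $G$, w.h.p. every maximizer agrees with a coarsening on all but $o(n)$ nodes.

(b) Suppose also that Condition 3 holds, that $m/\log G\to\alpha\in(0,\infty)$, and that, uniformly in $t\ne u$,

$$n_t/s\to1,\qquad M_{tu}/m\to1,\qquad\mu_{tu}/m\to\xi\in(0,1).$$

If $\Psi$ has a unique maximizer $k^*$, then w.h.p. the coarsening in (a) can be chosen with all but $o(G)$ groups in bundles of exactly $k^*$ groups. In particular, $\mathrm{err}(\hat g)\to1-1/k^*$ in probability.

By part (a), almost all of the error beyond the threshold comes from mergers. In part (b), $m\Psi(k)$ is the gain per group from the best division into bundles of size $k$.

### 4.3 Extension to the Degree-corrected SBM

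For the DCSBM, the division step maximizes

$$Q_{DC}(e)=\sum_{i,j}(A_{ij}-d_id_j/L)\,I(e_i=e_j).$$

**Theorem 4.** Theorems 1–3 hold for $Q_{DC}$ if $\tau_{ij}=\mathbb E d_i\,\mathbb E d_j/(n\lambda)$ is used in Condition 1 and in $M_{tu}$.

For a fixed DCSBM with finitely many positive degree values, Condition 1 reduces to the sign condition of Zhang et al. (2023), with the community proportions weighted by degree as in their proof. Theorem 4 thus extends their degree-corrected theorem for binary networks.

### 4.4 Community Detection Consistency

Suppose a community detection method is run separately on each part of $\hat g$. Under Theorem 2(a), w.h.p. its inputs are exactly the subnetworks on $V_1,\dots,V_G$. As in Zhang et al. (2023), the combined labels then inherit the guarantees of that method. They are strongly consistent if its failure probabilities on the true groups sum to $o(1)$. They are weakly consistent if its expected numbers of errors sum to $o(n)$.

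## 5. An Example

Take $G\to\infty$ groups of equal size, $H=n$, and $P_{ij}=\xi\rho$ between groups, for a fixed $\xi\in(0,1)$. Let every node have expected degree $\lambda$, so that $a_i=(1-\xi+o(1))\lambda$. The communities inside the groups are arbitrary, subject to our conditions. For both modularities, $J_{tu}=hm$ with $h=\xi-1-\log\xi$. Up to factors $1\pm\varepsilon$,

$$
\begin{aligned}
\text{weak consistency}&\iff h\,n\lambda>G^2\log G,\\
\text{strong consistency}&\iff h\,n\lambda>2G^2\log G\ \text{ and }\ (1-\xi)\lambda>\log n .
\end{aligned}
$$

Now let $n\lambda/(G^2\log G)\to\alpha$. If $1<h\alpha<2$, the maximizer is weakly but not strongly consistent, even when $\lambda/\log n\to\infty$. If $2/3\le h\alpha<1$, then $y_2>1\ge y_3$. Hence $k^*=2$, and the error tends to $1/2$.

For $\xi=1/2$, the weak and strong thresholds are $\alpha\approx5.18$ and $\alpha\approx10.35$. At $\alpha=1.5$, the values $\Psi(2),\dots,\Psi(6)$ are approximately $0.26,\ 0.30,\ 0.27,\ 0.20,\ 0.10$, and later values are negative. The maximizer then joins the groups in threes, and its error tends to $2/3$.

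## 6. Conclusion and Future Work

We have determined how many groups modularity maximization can recover, weakly and exactly, in the SBM and the DCSBM with grouped communities. We have also found the structure of the maximizer on the critical scale. The thresholds belong to the modularity criterion, and they do not limit other estimators.

Several questions remain. Our conditions exclude groups whose sizes differ in order of magnitude, and networks in which a vanishing share of the edges lies inside groups. In addition, our theorems, like the one they extend, concern the exact maximizer. Greedy approximations to it need a separate analysis.

## References

N. Alon and N. Kahale. A spectral technique for coloring random 3-colorable graphs. *SIAM Journal on Computing*, 26:1733–1748, 1997.

S. Bhamidi, D. Gamarnik, R. van der Hofstad, N. Litvak, P. Prałat, F. Skerman, and Y. Tousinejad. The stochastic block model has the overlap graph property for modularity. *ICALP*, 2026. arXiv:2605.10911.

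P. J. Bickel and A. Chen. A nonparametric view of network models and Newman–Girvan and other modularities. *PNAS*, 106:21068–21073, 2009.

Y. Chen, X. Li, and J. Xu. Convexified modularity maximization for degree-corrected stochastic block models. *Annals of Statistics*, 46:1573–1602, 2018.

D. S. Choi, P. J. Wolfe, and E. M. Airoldi. Stochastic blockmodels with a growing number of classes. *Biometrika*, 99:273–284, 2012.

S. Fortunato and M. Barthélemy. Resolution limit in community detection. *PNAS*, 104:36–41, 2007.

B. H. Good, Y.-A. de Montjoye, and A. Clauset. Performance of modularity maximization in practical contexts. *Physical Review E*, 81:046106, 2010.

S. Janson, T. Łuczak, and A. Ruciński. *Random Graphs*. Wiley, 2000.

B. Kamiński, B. Pankratz, P. Prałat, and F. Théberge. Modularity of the ABCD random graph model with community structure. arXiv:2203.01480, 2022.

M. Koshelev. Modularity in planted partition model. arXiv:2609.07896, 2026.

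A. Lancichinetti and S. Fortunato. Limits of modularity maximization in community detection. *Physical Review E*, 84:066122, 2011.

C. McDiarmid and F. Skerman. Modularity and random graphs. arXiv:2509.22066, 2025.

M. E. J. Newman and M. Girvan. Finding and evaluating community structure in networks. *Physical Review E*, 69:026113, 2004.

K. Rohe, S. Chatterjee, and B. Yu. Spectral clustering and the high-dimensional stochastic blockmodel. *Annals of Statistics*, 39:1878–1915, 2011.

A. Ruciński. Matching and covering the vertices of a random graph by copies of a given graph. *Discrete Mathematics*, 105:185–197, 1992.

A. Y. Zhang and H. H. Zhou. Minimax rates of community detection in stochastic block models. *Annals of Statistics*, 44:2252–2280, 2016.

S. Zhang, R. Song, W. Lu, and J. Zhu. Distributed community detection in large networks. *Journal of Machine Learning Research*, 24, 2023. arXiv:2203.06509.

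Y. Zhao, E. Levina, and J. Zhu. Consistency of community detection in networks under degree-corrected stochastic block models. *Annals of Statistics*, 40:2266–2292, 2012.

## Appendix

We treat the two modularities together, so the proofs of Theorems 1–3 also prove Theorem 4. Let $x_i=L/n$ for $Q_{ER}$ and $x_i=d_i$ for $Q_{DC}$, and let $\bar x_i=\mathbb Ex_i$. In both cases $\sum_ix_i=L$ and $\tau_{ij}=\bar x_i\bar x_j/(n\lambda)$. Up to a factor of two and a term not depending on $e$, the modularity is

$$Q(e)=\sum_{i<j}(A_{ij}-x_ix_j/L)\,I(e_i=e_j).$$

We call $x_ix_j/L$ the *penalty* of the pair. We write $x(S)=\sum_{i\in S}x_i$, and define $\bar x(S)$ and $d(S)$ likewise. Uniting two parts $\Gamma,\Gamma'$ changes $Q$ by

$$A(\Gamma,\Gamma')-x(\Gamma)x(\Gamma')/L.\tag{1}$$

The positive constants $c,C$ depend only on the constants in the hypotheses. The $o(\cdot)$ bounds are deterministic and uniform over groups, sets and maximizers. By passing to subsequences, we may assume that $G$ is constant or diverges, and that $m$ is bounded or diverges. Condition 2 gives

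$$\lambda/\kappa\le a_i\le\kappa^2\lambda,\qquad \lambda/\kappa\le\mathbb Ed_i\le2\kappa^2\lambda,\qquad s\ge\lambda/\kappa^2,\qquad\rho\le\kappa^2/G .$$

Hence $\bar x_i\asymp\lambda$, $\tau_{ij}\asymp\rho$ and $M_{tu}\asymp m$. For a sum $X$ of independent Bernoulli variables, real $w$, and $y\ge\mu\ge\mathbb EX$, we use the Chernoff bounds

$$\mathbb Ee^{wX}\le e^{(e^w-1)\mathbb EX},\qquad \Pr(X\ge y)\le e^{-\varphi(y,\mu)}\le(e\mu/y)^y,\qquad\Pr(X\le\tfrac12\mathbb EX)\le e^{-\mathbb EX/8}.\tag{2}$$

An edge is *internal* if its ends lie in the same group, and a *cross edge* otherwise. A partition $e$ cuts each group $V_t$ into pieces. The *core* $V_t^\circ$ is the largest piece, with ties broken by a fixed rule. Every other piece has at most $n_t/2$ nodes. Nodes outside the cores are *strays*, and $Z$ is the set of strays.

Let $\sigma$ be the partition of $\{1,\dots,G\}$ that joins $t$ and $u$ when their cores lie in the same part of $e$. Its blocks $T$ are the bundles, and $V_T=\bigcup_{t\in T}V_t$. The coarsening $\bar e$ with parts $V_T$ agrees with $e$ outside $Z$, so

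$$\Big|\,n\cdot\mathrm{err}(e)-\sum_{T\in\sigma}\big(|V_T|-\max_{t\in T}n_t\big)\Big|\le|Z|.\tag{3}$$

Put $X_{tu}=A(V_t,V_u)$ and $W_{tu}=X_{tu}-M_{tu}$. For any partition $\pi$ of $\{1,\dots,G\}$, let $p(\pi)$ be the number of pairs that it joins, and let $R(\pi)$ be the sum of $W_{tu}$ over these pairs.

Lemma 1 gives a rough description of the maximizer. It follows the population argument of Bickel and Chen (2009). To remove the dependence on the number of parts, it uses the random two-coloring of parts due to Dinh and Thai (see McDiarmid and Skerman, 2025, Theorem 2.2).

**Lemma 1.** W.h.p., $\sum_i|x_i-\bar x_i|=o(n\lambda)$, and every maximizer satisfies

$$|Z|=o(n),\qquad x(Z)=o(n\lambda),\qquad p(\sigma)=o(G^2).$$

If $G\to\infty$, then also $|V_T\cup Z|=o(n)$ and $x(V_T\cup Z)=o(n\lambda)$ for every bundle $T$.

**Proof.** Since $\operatorname{Var}x_i\le C\lambda$, we have $\mathbb E\sum_i|x_i-\bar x_i|\le Cn\sqrt\lambda$. Markov's inequality gives the first claim. It follows that $L=(1+o(1))n\lambda$ and $\sum_{i,j}|x_ix_j/L-\tau_{ij}|=o(n\lambda)$.

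For fixed $\omega\in\{\pm1\}^n$, Bernstein's inequality gives

$$\Big|\sum_{i<j}(A_{ij}-P_{ij})\omega_i\omega_j\Big|\le2n\sqrt\lambda$$

with probability at least $1-2e^{-n}$. So w.h.p. this holds for all $\omega$. If the parts of $e$ receive independent uniform signs, the mean of $\omega_i\omega_j$ is $I(e_i=e_j)$. Therefore, uniformly in $e$, $Q(e)$ is within $o(n\lambda)$ of

$$\bar Q(e)=\sum_{i<j}(P_{ij}-\tau_{ij})I(e_i=e_j).$$

Every maximizer thus has $\bar Q(g)-\bar Q(e)\le o(n\lambda)$.

Apply Condition 2 to the pieces other than the cores. The within-group pairs separated by $e$ have total probability at least $\lambda|Z|/(2\kappa)$. On these pairs $P_{ij}-\tau_{ij}\ge P_{ij}/(\kappa+1)$, so they contribute at least $c\lambda|Z|$ to $\bar Q(g)-\bar Q(e)$. (If $G\to\infty$, this holds without the within-group half of Condition 1, because their total $\tau$-weight is $O(\lambda|Z|/G)$.)

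Each between-group pair joined by $e$ contributes at least $c\rho$, and there are at least $p(\sigma)s^2/\kappa^2-n|Z|$ such pairs. Hence $|Z|=o(n)$ and $p(\sigma)=o(G^2)$. Finally, $|T|\le1+\sqrt{2p(\sigma)}$, and $x(S)\le C\lambda|S|+o(n\lambda)$ for every $S$. These give the remaining claims. ∎

Lemma 2 collects tail bounds for the number of edges between two groups.

**Lemma 2.** There is $\delta=\delta(\kappa,\varepsilon)\in(0,1]$ with the following properties.

(a) We have $J_{tu}\ge cm$ and $\Pr(W_{tu}\ge-\delta m)\le e^{-(1-\varepsilon)J_{tu}}$. If $G^2\log G=O(n\lambda)$, then w.h.p. $\max_{t\ne u} X_{tu}\le Cm$.

(b) Under Condition 3, $J_{tu}\le Cm$. Suppose also that $G\to\infty$, and put

$$k_{tu}=\lfloor(1+\delta)M_{tu}\rfloor+1,\qquad q_{tu}=\Pr(X_{tu}=k_{tu}).$$

For large $n$, we have $q_{tu}\ge1/G$ if $m=O(1)$, and $q_{tu}\ge e^{-(1+\varepsilon)J_{tu}}$ if $m\to\infty$. In the latter case, for positive integers $k=O(m)$,

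$$\Pr(X_{tu}=k)\ge\exp\{-\varphi(k,\mu_{tu})-o(m)\}.\tag{4}$$

**Proof.** We omit the subscripts.

(a) The case $\mu=0$ is trivial. Otherwise $r=M/\mu\ge\kappa/(\kappa-1)$, so

$$J=M(\log r-1+1/r)\ge cm\log r .$$

On $[\mu,M]$, the derivative of $\varphi(\cdot,\mu)$ is at most $\log r$. For small $\delta$, we therefore have $M-\delta m\ge\mu$ and $\varphi(M-\delta m,\mu)\ge(1-\varepsilon)J$, and (2) applies. If $\log G=O(m)$, then $m\to\infty$. For large $C$, (2) then gives $\Pr(\max X_{tu}>Cm)\le G^2e^{-Cm}\to0$.

(b) Now $\mu\asymp m$, so $J\le Cm$. All the probabilities involved are at most $\kappa\rho=o(1)$. For the values of $k$ in question, $k\rho=o(\mu)$; when $m=O(1)$, this uses $\rho=m/s^2$. Summing over ordered $k$-tuples of distinct node pairs gives

$$\Pr(X=k)\ge e^{-(1+o(1))\mu}\,(\mu-k\kappa\rho)^k/k!\,.$$

If $m\to\infty$, Stirling's formula gives (4). Since $\varphi(k_{tu},\mu)\le J+C\delta m+C$, the bound on $q_{tu}$ follows for small $\delta$. If $m=O(1)$, then $k_{tu}$ is bounded, and it equals $1$ when $m$ is small. Hence $q_{tu}\ge cm=cs\lambda/G\ge1/G$. ∎

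The next two lemmas control the strays. Bounding connected sets of exceptional nodes by counting trees is a Peierls-type argument, used for planted colorings by Alon and Kahale (1997). Here we attach the trees to paths between prescribed groups, and we obtain a tail bound strong enough for a union bound over all coarsenings.

Fix $\zeta\in(0,1)$ and a family $\mathcal S$ of disjoint node sets, each of size at most $\zeta n$. The *load* of a node set $U$ is

$$\ell(U)=\#\{\text{cross edges inside }U\}+\sum_{v\in U}\max_{S\in\mathcal S}\#\{\text{cross edges from }v\text{ to }S\setminus U\}.$$

Call $U$ *loose* if $|U|\le\zeta n$ and there is $U'\subset U$, with $|U'|\ge|U|/4$ and $|U'\cap V_t|\le3n_t/4$ for all $t$, such that

$$\#\{\text{internal edges with exactly one end in }U'\}\le\ell(U)+\zeta\,(d(U)+\lambda|U|).\tag{5}$$

**Lemma 3.** Let $G\to\infty$. On the event of Lemma 1, the following holds for large $n$. If $e$ is a maximizer and each $V_T$ lies in a member of $\mathcal S$, then every union $U$ of connected components of the induced graph $A[Z]$ is loose.

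**Proof.** Move each node of $U$ to the part containing the core of its group. This creates no new part. Since no edge joins $U$ to $Z\setminus U$, every internal edge touching $U$ now lies inside a part.

An edge that becomes cut is therefore a cross edge. It either lies inside $U$, or joins some $v\in U$ to a core in the former part of $v$. There are at most $\ell(U)$ such edges. The total penalty rises by at most

$$x(U)\max_Tx(V_T\cup Z)/L=o(1)\,x(U),$$

and $x(U)\le d(U)+2\lambda|U|$. By optimality, the number of internal edges that touch $U$ and are cut by $e$ is at most the right side of (5).

It remains to choose $U'$. If $|U\cap V_t|\le3n_t/4$, put all of $U\cap V_t$ into $U'$. Otherwise, note that $e$ cuts $U\cap V_t$ into pieces of size at most $n_t/2$, and add whole pieces until their total size first reaches $n_t/4$. The resulting $U'$ meets the size requirements. An internal edge leaving $U'$ ends in another piece or in the core, so it is cut by $e$. ∎

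Now fix a family $\mathcal P$ of paths in the complete graph, each with at least one edge. A node set $Y$ is *anchored* if some path of $\mathcal P$ is present in $A$, meets $Y$, and has all of its interior nodes in $Y$. Call $U$ *admissible* if it is loose and every component of $A[U]$ is anchored.

**Lemma 4.** For every $\theta\ge1$, there are $\zeta>0$ and $\lambda_0$, depending only on $\theta$ and $\kappa$, such that the following holds for $\lambda\ge\lambda_0$. Suppose that, for every $r\ge1$, the expected number of $r$-edge paths of $\mathcal P$ present in $A$ is at most $\beta\lambda^{2r}$. Then, for all $y>0$,

$$\Pr\big(\text{some admissible }U\text{ has }\ell(U)\ge y\big)\le e^{\beta-\theta y}.$$

This remains true, with $\lambda$ and $\rho$ unchanged, if the between-group probabilities are replaced by any values for which every node has at most $\kappa\rho|S|+\zeta\lambda$ expected cross edges to every set $S$.

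**Proof.** We work under the more general assumption, in three steps.

*Step 1: witnesses.* Let $Y$ be a component of an admissible set $U$. Extend a path anchoring $Y$ to a tree $F_Y$ that covers $Y$, using only further edges of $A[Y]$. This tree has at most $|Y|+1\le2|Y|$ edges, and each of them touches $Y$. Distinct components are not adjacent, so their trees are edge-disjoint.

It therefore suffices to take a union bound over collections of such pairs $(Y,F_Y)$, with disjoint sets, edge-disjoint trees, and $|U|\le\zeta n$ for $U=\bigcup Y$. Put $F=\bigcup F_Y$.

*Step 2: one witness.* Fix a collection and condition on $F\subset A$. This amounts to adding at most $2|U|$ edges to the unconditioned graph. Each added edge raises $\ell(U)$ by at most one and $d(U)$ by at most two, and it does not lower the left side of (5).

Put $b=e^{2\theta}$ and $c_0=1/(96\kappa)$. The $|U|+1$ terms of $\ell(U)$ depend on disjoint sets of node pairs, so they are independent. Before conditioning, the first has mean at most $(\kappa+1)\zeta\lambda|U|$. For $v\in U$, let $N_S$ be the number of cross edges from $v$ to $S\setminus U$. Then $\mathbb EN_S\le(\kappa+1)\zeta\lambda$ and $\sum_S\mathbb EN_S\le(\kappa+1)\lambda$. By (2),

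$$\mathbb Ee^{2\theta\max_SN_S}\le1+\sum_S\big(e^{b\,\mathbb EN_S}-1\big)\le1+b(\kappa+1)\lambda\,e^{b(\kappa+1)\zeta\lambda}.$$

For small $\zeta$ and large $\lambda$, we conclude that

$$\mathbb E\big[e^{2\theta\ell(U)}\mid F\subset A\big]\le e^{c_0\lambda|U|/4}.\tag{6}$$

For each permitted $U'$, Condition 2 shows that the left side of (5) has mean at least $\lambda|U'|/(3\kappa)\ge8c_0\lambda|U|$. If $U$ is loose, one of the following events occurs.

- For some permitted $U'$, the left side of (5) is at most $4c_0\lambda|U|$. By (2), this has conditional probability at most $2^{|U|}e^{-c_0\lambda|U|}$.
- We have $\ell(U)>2c_0\lambda|U|$. By (6), this has conditional probability at most $e^{-c_0\lambda|U|}$.
- We have $d(U)>(2c_0/\zeta-1)\lambda|U|$. The number of edges touching $U$ is at least $d(U)/2$ and has conditional mean at most $C\lambda|U|$. For small $\zeta$, (2) bounds the conditional probability by $e^{-c_0\lambda|U|}$.

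Thus $\Pr(U\text{ loose}\mid F\subset A)\le e^{-c_0\lambda|U|/2}$. Markov's inequality, the Cauchy–Schwarz inequality and (6) now give

$$\Pr\big(U\text{ loose},\ \ell(U)\ge y\mid F\subset A\big)\le e^{-\theta y}\,e^{-c_0\lambda|U|/8}.$$

*Step 3: summation.* Since the trees are edge-disjoint, $\Pr(F\subset A)$ factorizes. The sum over collections is therefore at most

$$e^{-\theta y}\exp\Big\{\sum_{(Y,F_Y)}\Pr(F_Y\subset A)\,e^{-c_0\lambda|Y|/8}\Big\}.$$

Consider the pairs with $|Y|=j$ in which the path has $r$ edges and the tree has $f$ edges, where $1\le r\le f\le2j$. The paths have total probability at most $\beta\lambda^{2r}$. The rest of the tree is a forest rooted on the path. Its shape is determined by the numbers of children of the $f+1$ nodes in breadth-first order, so there are at most $4^f$ shapes. Summing over each of the $f-r$ new nodes contributes at most the largest expected degree, which is below $\lambda^2$. Finally, $Y$ is determined by which of the two ends of the path belong to it.

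The pairs with $|Y|=j$ thus have total probability at most $(2j)^2\,4^{2j+1}\beta\lambda^{4j}\le\beta\lambda^{5j}$. Since $\sum_{j\ge1}\lambda^{5j}e^{-c_0\lambda j/8}\le1$ for large $\lambda$, the lemma follows. ∎

Lemma 5 reduces the optimization over nodes to an optimization over groups.

**Lemma 5.** Let $G\to\infty$ and $G^2\log G=O(n\lambda)$. Fix an integer $k\ge1$ and a deterministic set $D$ of $o(G)$ groups. W.h.p., for every maximizer, there is a partition $\sigma'$ with the following properties.

(i) It is obtained from $\sigma$ by breaking some bundles, covering $o(G)$ groups in total, into singletons.

(ii) At most $o(1)\,p(\sigma')$ of the pairs that it joins meet $D$.

(iii) For every partition $\pi$ of $\{1,\dots,G\}$ with blocks of size at most $k$,

$$R(\sigma')\ge R(\pi)-o\big(m(G+p(\sigma'))\big).$$

**Proof.** We work on the events of Lemmas 1 and 2(a). Define

$$f_t=\frac{\sum_{i\in V_t}|x_i-\bar x_i|+x(Z\cap V_t)}{s\lambda}+I(t\in D).$$

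There is a sequence $\eta_n\to0$ with $\sum_tf_t\le\eta_n^2G$. Call a bundle $T$ *clean* if $\sum_{t\in T}f_t\le\eta_n|T|$. The other bundles cover at most $\eta_nG$ groups. Break them into singletons to obtain $\sigma'$, and write $p'=p(\sigma')$. A clean bundle with $|T|\ge2$ has at most $\eta_n|T|^2\le4\eta_n\binom{|T|}2$ pairs meeting $D$. This proves (i) and (ii). We prove (iii) in four steps.

*Step 1: the relevant strays have small load.* Take $\mathcal S=\{V_T:T\in\sigma\}$. Let $\mathcal P$ consist of all paths with one end in $V_t$ and the other in $V_u$, over all pairs $t\ne u$ joined by $\sigma'$ or by $\pi$.

Such a path has a step between two groups. Bound the probability of that step by $\kappa\rho$, and sum over the other steps starting from the two ends. For one pair $t,u$, the expected number of $r$-edge paths present is then at most

$$r\,\kappa\rho\,n_tn_u(2\kappa^2\lambda)^{r-1}\le m\lambda^{2r}.$$

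So Lemma 4 applies with $\beta=m(p'+kG)$. Fix $\theta$ and take $y=(\beta+4G\log G)/\theta$. There are at most $G^{3G}$ deterministic triples $(\sigma,\sigma',\pi)$ in which all the sets $V_T$ have size at most $\zeta n$. With probability at least $1-G^{-G}$, all admissible sets for all these triples have load below the corresponding $y$.

For the maximizer, let $U$ be the union of the anchored components of $A[Z]$. It is admissible by Lemmas 1 and 3. Since $\log G=O(m)$ and $\theta$ is arbitrary, w.h.p.

$$\ell(U)=o\big(m(G+p')\big),\tag{7}$$

simultaneously for all maximizers and all $\pi$.

*Step 2: splitting.* Let $\Gamma$ be a part of the maximizer whose bundle $T$ is clean. Assign each component of $A[Z\cap\Gamma]$ to a core in $\Gamma$ adjacent to it, or to any core in $\Gamma$ if there is none. This splits $\Gamma$ into parts $\Gamma_t$, $t\in T$, with $V_t^\circ\subset\Gamma_t\subset V_t^\circ\cup Z$.

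At most $X_{tu}$ edges are cut between $V_t^\circ$ and $V_u^\circ$. Any other newly cut edge joins a core to a node $v$ whose component in $A[Z\cap\Gamma]$ is adjacent to two cores in $\Gamma$. Then $v\in U$. Also $g_v\notin T$, because $v$ is a stray in $\Gamma$. The edge is thus a cross edge from $v$ to $V_T\setminus U$. Over all clean bundles, there are at most $\ell(U)$ such edges.

Since $x(V_t^\circ)\ge\bar x(V_t)-f_ts\lambda$, we have

$$x(\Gamma_t)x(\Gamma_u)/L\ge M_{tu}-Cm(f_t+f_u)-o(m).$$

Sum this over the pairs in the clean bundles. Splitting all of them changes $Q$ by at least

$$-R(\sigma')-\ell(U)-o(mp').$$

*Step 3: merging.* Call $t$ *regular* if it lies in a clean bundle and $x(\Gamma_t)\le\bar x(V_t)+\eta_ns\lambda$. We have

$$\sum_t\big(x(\Gamma_t)-\bar x(V_t)\big)_+\le\sum_i|x_i-\bar x_i|+x(Z),\tag{8}$$

and the right side is at most $\eta_n^2Gs\lambda$. So at most $2\eta_nG$ groups are not regular. For each block of $\pi$ consisting only of regular groups, unite the corresponding parts $\Gamma_t$.

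By (1), a pair $t,u$ in such a block contributes at least $W_{tu}-o(m)$, minus the number of edges between $V_t$ and $V_u$ with a stray end. Each such edge is a path of $\mathcal P$, so its stray ends lie in $U$. These edges therefore number at most $k\ell(U)$ in total. The omitted blocks contain $o(G)$ pairs, each with $W_{tu}\le Cm$. Hence merging changes $Q$ by at least

$$R(\pi)-k\ell(U)-o(mG).$$

*Step 4: the number of parts.* Between $G/(2k)$ and $G$ parts now contain a core. Unite each remaining part, in turn, with the core-containing part of currently smallest $x$-weight. That weight is at most $2kL/G$. By (1), the total loss is at most $2k\,x(Z)/G=o(mG)$.

The final partition has at most $G\le H$ parts, so its modularity does not exceed that of the maximizer. Adding the three changes and using (7) gives (iii). ∎

We now turn to the theorems.

**Proof of Theorem 1.** (a) If $G$ is constant, Lemma 1 gives $p(\sigma)=0$, and (3) finishes the proof.

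Let $G\to\infty$, and let $D$ attain the minimum in $\nu(1-\varepsilon)$. By Lemma 2(a) and Markov's inequality, w.h.p. only $o(G)$ pairs avoiding $D$ have $W_{tu}\ge-\delta m$, and all pairs have $W_{tu}\le Cm$. Apply Lemma 5 with $k=1$, so that $R(\pi)=0$. With $p'=p(\sigma')$, we obtain

$$-o\big(m(G+p')\big)\le R(\sigma')\le-\delta mp'+o\big(m(G+p')\big).$$

Thus $p'=o(G)$. By Lemma 5(i), only $o(G)$ groups lie in non-singleton bundles of $\sigma$. Now (3) gives weak consistency.

(b) Since $\varepsilon G\le\nu(1+\varepsilon)\le G^2e^{-cm}$, we have $m=O(\log n)$. Hence $G\ge n^{1/3}$ for large $n$. Take $\delta$, $k_{tu}$ and $q_{tu}$ from Lemma 2, and note that $k_{tu}\asymp\bar m$, where $\bar m=\max(m,1)$. The proof has three steps.

*Step 1: many disjoint profitable mergers.* We first find symmetric numbers $r_{tu}$ with

$$0\le r_{tu}\le\min(q_{tu},1/2),\qquad\sum_{u\ne t}r_{tu}\le1,\qquad\sum_{t<u}r_{tu}\ge\varepsilon G/6.$$

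If $m=O(1)$, take $r_{tu}=1/G$. If $m\to\infty$, give each pair the weight $e^{-(1+\varepsilon)J_{tu}}$. Go through the pairs in any order, and accept a pair if the weight accepted so far at each of its two groups is below $1$. Let $w$ be the total accepted weight. At most $2w$ groups end with weight at least $1$, and all pairs avoiding them were accepted. Hence $\varepsilon G\le\nu(1+\varepsilon)\le3w$. Let $r_{tu}$ be half the weight for accepted pairs, and zero otherwise.

*Mark* the pair $\{t,u\}$ if $X_{tu}=k_{tu}$ and an independent coin with success probability $r_{tu}/q_{tu}$ succeeds. Pairs are then marked independently with probabilities $r_{tu}$. A pair is an isolated edge of the marked graph with probability at least $e^{-4}r_{tu}$. The expected size of a maximum matching is thus at least $e^{-4}\varepsilon G/6$.

Changing the marks at one group changes this size by at most one. By the bounded differences inequality with vertex exposure, w.h.p. there is a marked matching with $N=\lceil e^{-4}\varepsilon G/12\rceil$ pairs.

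*Step 2: strays rarely touch these pairs.* Fix $\theta$, and take $\zeta$ from Lemma 4. By (2), a node has more than $\zeta\lambda$ neighbors in a given other group with probability at most $(e\kappa^2/(\zeta G))^{\zeta\lambda}\le n^{-3}$. So w.h.p. this happens for no node and no group.

Fix a matching $\Pi$ of $N$ pairs, and a set $\mathcal I$ of groups whose union $V_{\mathcal I}$ has at most $\zeta n$ nodes. Let $\mathcal S$ consist of $V_{\mathcal I}$ and the groups outside $\mathcal I$. For the pairs $\{t,u\}\in\Pi$, condition on the coins and on all entries of $A$ between $V_t$ and $V_u$. Consider any outcome in which $\Pi$ is marked and no node has more than $\zeta\lambda$ of the revealed edges.

The general form of Lemma 4 applies to the conditional law, with $\mathcal P$ the set of revealed edges and $\beta=\sum_\Pi k_{tu}$. With conditional probability at least $1-e^{-3G}$, every admissible $U$ has

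$$\ell(U)\le(\beta+3G)/\theta\le CN\bar m/\theta.\tag{9}$$

There are at most $2^G$ sets $\mathcal I$, and

$$\sum_\Pi\Pr(\Pi\text{ is marked})\le\prod_{t<u}(1+r_{tu})\le e^{G/2}.$$

Hence w.h.p. (9) holds for all marked $\Pi$ and all permitted $\mathcal I$.

*Step 3: contradiction.* Suppose that a maximizer has error below $\eta$. Let $\mathcal I$ be the set of groups in its non-singleton bundles. By (3) and Lemma 1, $|\mathcal I|\le3\kappa\eta G$. For small $\eta$, this gives $|V_{\mathcal I}|\le\zeta n$ and $|\mathcal I|\le N/4$.

For $t\notin\mathcal I$, let $\Gamma_t$ be the part containing $V_t^\circ$. Inequality (8) holds for these parts too, so all but $o(G)$ of them satisfy $x(\Gamma_t)\le(1+o(1))\bar x(V_t)$. In a marked matching $\Pi$, at least $N/2$ pairs consist of two such groups. For these pairs, optimality and (1) give

$$A(\Gamma_t,\Gamma_u)\le(1+o(1))M_{tu},\qquad\text{whereas}\qquad X_{tu}=k_{tu}>(1+\delta)M_{tu}.$$

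So at least $\delta k_{tu}/3$ of the edges between $V_t$ and $V_u$ have a stray end.

Let $U$ be the union of the anchored components of $A[Z]$. It is admissible by Lemma 3. Since $\Pi$ is a matching, $\ell(U)$ is at least the total number of the edges just found. Thus $\ell(U)\ge c\delta N\bar m$, which contradicts (9) for large $\theta$. The constants are chosen in the order $\delta,\theta,\zeta,\eta$, and they depend only on $\kappa$ and $\varepsilon$. ∎

**Proof of Theorem 2.** (a) We may assume $\varepsilon\le1/2$. In both cases $\lambda\ge c\log n$; in case (ii), this follows from $a_i\le\kappa^2\lambda$. Since $s\to\infty$, Bernstein's inequality and Lemma 2(a) show that w.h.p.

$$\max_ix_i\le C\lambda,\qquad x(V_t)=(1+o(1))\bar x(V_t),\qquad W_{tu}<-\delta m\quad\text{for all }t\ne u.\tag{10}$$

Let $e$ be a maximizer, and write $z=|Z|$ and $p=p(\sigma)$.

*Diverging $G$.* If $C_0\ge3\kappa$, then (i) implies (ii), so assume (ii). We claim that, for some constant $\delta'>0$, w.h.p.

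$$A(Y,V_t\setminus Y)\ge\delta'\lambda|Y|\qquad\text{for all }t\text{ and all }Y\subset V_t\text{ with }|Y|\le n_t/2.\tag{11}$$

Put $w=\log(4/\varepsilon)$ and $\delta'=\varepsilon/(2\kappa w)$. If $|Y|\le\varepsilon s/(4\kappa^2)$, then $P(Y,V_t\setminus Y)\ge(1-\varepsilon/4)\sum_{i\in Y}a_i$. By (2), the inequality in (11) fails for $Y$ with probability at most

$$\exp\big\{w\delta'\lambda|Y|-(1-e^{-w})P(Y,V_t\setminus Y)\big\}\le\prod_{i\in Y}e^{-(1-\varepsilon)a_i}.$$

The sum over nonempty $Y$ is at most $\exp\{\sum_ie^{-(1-\varepsilon)a_i}\}-1\to0$. Each larger $Y$ fails with probability at most $e^{-cs\lambda}$, by Condition 2 and (2). There are at most $G2^{\kappa s}$ such sets, so (11) follows.

By (11), $e$ cuts at least $\delta'\lambda z/2$ internal edges. Let $N(e)$ be the number of cross edges that lie inside parts of $e$ and have a stray end. Passing from $e$ to $\bar e$ raises the penalty by at most $x(Z)\max_Tx(V_T)/L=o(\lambda z)$. Together with (10), this gives

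$$Q(e)-Q(\bar e)\le N(e)-(\delta'/2-o(1))\lambda z,\qquad Q(\bar e)-Q(g)\le-(\delta-o(1))mp.\tag{12}$$

By Lemma 1, it suffices to bound $N(e)$ for partitions whose parts have $o(n)$ nodes. For a fixed partition of this kind, $\mathbb EN(e)=o(\lambda z)$. For any constant $\eta>0$, (2) then gives

$$\Pr\big(N(e)>\eta(\lambda z+mp)\big)\le e^{-\omega_n(\lambda z+mp)},\qquad\omega_n\to\infty .$$

A partition with given $z$ and $p$ is determined by its $p$ joined pairs of groups, its strays, and one representative of the part of each stray. There are at most $G^{2p}n^{2z}\le e^{C(\lambda z+mp)}$ such partitions. Also $N(e)=0$ when $z=0$. A union bound over $z\ge1$ and $p\ge0$ shows that w.h.p. $N(e)\le\eta(\lambda z+mp)$ for all of them. For small $\eta$, (12) now gives

$$0\le Q(e)-Q(g)\le-c(\lambda z+mp).$$

Thus $z=p=0$, and $e$ is the true partition.

*Constant $G$.* By Lemma 1, $p=0$ and $z=o(n)$. Put $\Delta_{ij}=A_{ij}-x_ix_j/L$ and $\Delta(v,S)=\sum_{j\in S\setminus\{v\}}\Delta_{vj}$. For a stray $v$, let $S_v$ be the group whose core lies in the part of $v$, or the empty set if there is none. Comparing the coefficients of each pair gives

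$$Q(e)-Q(g)\le\sum_{v\in Z}\big[\Delta(v,S_v)-\Delta(v,V_{g_v})\big]+3\sum_{i<j,\ i,j\in Z}|\Delta_{ij}|.$$

By Condition 1, the sum of $P_{vj}-\tau_{vj}$ over the other nodes of the group of $v$ is at least $\lambda/(\kappa(\kappa+1))$. The corresponding sum over any other group is negative. If $C_0$ is large enough in terms of $\kappa$, Bernstein's inequality and (10) show that w.h.p. each $\Delta(v,V_u)$ is within $\lambda/(4\kappa(\kappa+1))$ of this population value. Every bracket is then at most $-c\lambda$.

The last sum is at most the number of edges in $A[Z]$ plus $x(Z)^2/L$. The second term is $o(\lambda z)$ by (10). For a fixed set of $z=o(n)$ nodes, the first has mean $o(\lambda z)$. By (2) and a union bound over at most $n^z$ sets, as above, it is w.h.p. $o(\lambda z)$ for all such sets. Hence $z=0$.

(b) If $m=O(1)$, then $G\to\infty$ and $J_{tu}=O(1)$. This gives $\nu(1+\varepsilon)\ge G-O(1)$, and Theorem 1(b) applies.

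Let $m\to\infty$. Since $s\lambda=mG$, Bernstein's inequality gives $x(V_t)=(1+o(1))\bar x(V_t)$ for all $t$, w.h.p. If $\sum_{t<u} e^{-(1+\varepsilon)J_{tu}}\to\infty$, then $G\to\infty$, and $\sum_{t<u} q_{tu}\to\infty$ by Lemma 2(b). By independence, w.h.p. some pair has $X_{tu}>(1+\delta)M_{tu}$. By (1), merging this pair increases $Q$.

Suppose instead that $\sum_ie^{-(1+\varepsilon)a_i}\to\infty$. Then $\lambda=O(\log n)$. Since $s^2=mn/\lambda$, all within-group probabilities are $o(1)$. Node $i$ therefore has no internal edge with probability at least $e^{-(1+\varepsilon)a_i}$. For two nodes, the joint probability is at most $1+o(1)$ times the product. By Chebyshev's inequality, w.h.p. such a node exists.

Let $i$ be the first such node. Cross edges are independent of internal edges. By Condition 3, w.h.p. both $i$ and some other node of its group have a cross edge. Then $x_i\,x(V_{g_i}\setminus\{i\})>0$. Making $i$ a part by itself, which is allowed when $H>G$, increases $Q$. ∎

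**Proof of Theorem 3.** Part (a) follows from Lemma 1, with the coarsening $\bar e$. In part (b), the hypotheses imply $G\to\infty$ and $m\to\infty$. Take $\sigma'$ from Lemma 5 with $k=k^*$ and $D=\emptyset$. We bound $R(\sigma')$ from both sides.

*Step 1: lower bound.* We claim that, for every constant $\eta>0$, w.h.p.

$$R(\sigma')\ge(\Psi(k^*)-\eta)\,mG-o\big(m(G+p(\sigma'))\big).\tag{13}$$

If $k^*=1$, this is Lemma 5(iii). Otherwise $\Psi(k^*)>0$, and we can fix $y\in(1,y_{k^*})$. By (4), the independent events $X_{tu}\ge ym$ have probabilities at least $G^{-\alpha\varphi(y,\xi)-o(1)}$. This exceeds any constant multiple of $G^{-2/k^*}$.

We use the following theorem of Ruciński (1992); see also Janson et al. (2000, Chapter 4). For every $k\ge2$ and $\eta'>0$, there is $C$ such that a binomial random graph on $G$ vertices, with edge probability at least $CG^{-2/k}$, w.h.p. has disjoint $k$-cliques covering at least $(1-\eta')G$ vertices.

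Let $\pi$ consist of such $k^*$-cliques in the graph of pairs with $X_{tu}\ge ym$, together with singletons. Then

$$R(\pi)\ge(1-\eta')\,G\,\frac{k^*-1}{2}\,(y-1-o(1))\,m .$$

Taking $y$ close to $y_{k^*}$ and $\eta'$ small, we obtain (13) from Lemma 5(iii).

*Step 2: upper bound.* Put $\xi_n=\max_{t\ne u}\mu_{tu}/m$, $Y_{tu}=\max(X_{tu}/m,\xi_n)$ and $\psi_{tu}=m\varphi(Y_{tu},\xi_n)$. The $\psi_{tu}$ are independent, and (2) gives $\Pr(\psi_{tu}\ge r)\le e^{-r}$ for $r>0$. With $\gamma=1-1/\log G$, it follows that $\mathbb Ee^{\gamma\psi_{tu}}\le\log G$. Hence a fixed partition $\pi$ with $b$ blocks satisfies

$$\gamma\sum_{\{t,u\}\text{ joined by }\pi}\psi_{tu}\le(G-b)\log G+G+p(\pi)\log\log G,$$

except with probability $G^{-(G-b)}e^{-G}$. There are at most $\binom Gb G^{G-b}$ such partitions. The inequality thus holds for all $\pi$ with probability at least $1-(2/e)^G$.

Fix $j\ge2$, and suppose that all non-singleton blocks of $\pi$ have size at least $j$. Then $G-b\le2p(\pi)/j$. Dividing by $\gamma m$ gives

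$$\sum_{\{t,u\}\text{ joined by }\pi}\varphi(Y_{tu},\xi_n)\le p(\pi)\,\varphi(y_j,\xi)+o(G+p(\pi)).$$

By convexity, $\varphi(Y,\xi_n)\ge\varphi(y_j,\xi_n)+(Y-y_j)\log(y_j/\xi_n)$. Since $\xi_n\to\xi<y_j$, we obtain

$$R(\pi)\le m\,(y_j-1)\,p(\pi)+o\big(m(G+p(\pi))\big).\tag{14}$$

*Step 3: comparison.* Fix $j_0>k^*$ with $y_{j_0}<1$. For $j<j_0$, let $G_j$ be the number of groups in blocks of $\sigma'$ of size $j$. Let $p_+$ be the number of pairs in blocks of size at least $j_0$, so that $p(\sigma')\le j_0G+p_+$.

Apply (14) separately to the blocks of each size $2\le j<j_0$, and to the larger blocks together, each time completing the partition with singletons. This gives

$$R(\sigma')/m\le\sum_{j<j_0}G_j\Psi(j)-(1-y_{j_0})\,p_++o(G+p_+).$$

Since $\Psi(k^*)\ge\Psi(1)=0$, comparison with (13) yields

$$\sum_{j<j_0}G_j\big(\Psi(k^*)-\Psi(j)\big)+(1-y_{j_0})\,p_+\le\eta G+o(G+p_+).$$

As $\eta$ is arbitrary, $p_+=o(G)$ and $G_j=o(G)$ for $j\ne k^*$. The large blocks cover at most $2p_+$ groups. So all but $o(G)$ groups lie in blocks of $\sigma'$ of size $k^*$, and by Lemma 5(i) the same holds for $\sigma$. Finally, (3) and $n_t/s\to1$ give $\mathrm{err}(\hat g)\to1-1/k^*$ in probability. ∎
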